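# Learning Randomly Perturbed Tree Queries of Higher Arity from Completely Annotated Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether monadic second-order $n$-ary queries in trees can be learned from arbitrary completely annotated examples, without characteristic samples or membership queries. We represent a query by a congruence on trees and contexts with $N$ classes, and a table of selected tuple types. Both are arbitrary, but every table entry is then flipped independently with a small probability. For fixed $n\ge 6$, we show that with high probability the perturbed query can be identified exactly from adversarial counterexamples, in time polynomial in $N$ and in their size. It is thus PAC learnable under every distribution. The same holds for $n\ge 3$ if the congruence counts nodes modulo a suitable sublogarithmic number. For such congruences arity three is optimal, assuming local pseudorandom generators of polynomial stretch.

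## 1 Introduction

Web information extraction selects tuples of nodes in trees, and one would like to infer the selecting query from annotated pages. In this paper, we study when this can be done efficiently from pages that nobody has chosen to be helpful.

An $n$-ary query $q$ maps every tree $t$ to a set $q(t)\subseteq \mathrm{nodes}(t)^n$. A completely annotated example is a pair $(t,q(t))$. Lemay, Niehren, and Gilleron [14] represent the queries of monadic second-order logic (MSO) by *$n$-ary node selecting tree transducers* ($n$-NSTTs). Their learner converges once its input contains a characteristic sample. A collection of real documents need not contain one. We therefore strengthen the first of their three requirements on a query formalism.

**Learnability.** The learner misannotates only polynomially many trees, whichever trees it is shown. It runs in polynomial time and never asks about trees of its own making.

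**Expressiveness.** Every MSO query has a representation.

**Efficiency.** The answers of a represented query can be listed efficiently.

For $n=0$, queries are tree languages. Deterministic automata can be learned with membership and equivalence queries [8]. They cannot be learned from examples alone, under cryptographic assumptions [13,7]. Cheng [6] recently learned random word automata under the uniform distribution, whereas other distributions are hard for statistical query algorithms [3].

For $n=1$, every node carries a label, as in the interactive system of [5]. On words, Freund et al. [9] learn *typical* automata, whose transitions are arbitrary and whose outputs are random. This model goes back to Trakhtenbrot and Barzdin [17]. The inputs in [9] come from a random walk. In [2] they are chosen by the learner.

For $n>1$, we know of no distribution-free polynomial guarantee without membership queries for a formalism that captures MSO. The algorithms of [11] work on a single background tree and treat the complexity of the formula as a parameter.

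We show that higher arity makes learning possible. We describe a query by a *skeleton*, which is a congruence with at most $N$ classes, and a *table*, which says what types of tuples are selected. In the manner of smoothed analysis [15], an adversary chooses both, and every table entry is then flipped with probability $\rho$. For fixed alphabet and arity, we prove the following.

- For $n\ge6$ and every skeleton, the perturbed query is learnable in the above sense with high probability. The rate $\rho$ may be as small as a constant times $(\log\log N)^2/\log N$. The trees may be chosen with full knowledge of the perturbation (Theorem 1).
- For $n\ge 3$ and constant $\rho$, the same holds if the skeleton counts nodes modulo some $\ell\le\log N$ with $\ell=\omega(\sqrt{\log N})$. Every skeleton can be made to count at the cost of a factor $\ell^2$ (Theorem 2).
- For $n\in\{1,2\}$ and $\ell=o(\log N)$, even uniformly random tables are not learnable, if local pseudorandom generators of polynomial stretch exist (Theorem 3).

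Thus, for constant $\rho$ and skeletons that count modulo a number in the common range, the threshold is exactly three under this assumption. For arbitrary skeletons we only locate it between three and six. Note that it is the perturbed query that is learned, and that $N$ can be exponential in the size of an $n$-NSTT.

The idea of recognizing a hidden state by nearby random labels is taken from the signatures and local homing sequences of [17,9]. The new point is a count that depends on the arity. A region with a description of $O(\log N)$ bits can carry far more than $\log N$ independently labeled tuples. One union bound then covers all regions of all trees, so that no choice of documents can hide the states.

## 2 Skeletons, Types, and Tables

We introduce the query formalism and its perturbations. We fix an alphabet $\Sigma$ and an arity $n\geq1$. Constants may depend on both. We assume $N\ge16$, and $\log$ is to base 2.

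A *tree* is a label $a\in\Sigma$ or a term $a(t_1,t_2)$. Its root is $\varepsilon$, and its subtree at node $u$ is $t|_u$. Document order is preorder. A *context* is a tree with one leaf replaced by a hole $\Box$, which does not count as a node. We write $C\cdot p$ for the result of putting a tree or context $p$ into the hole of $C$. If $u$ is an ancestor of $v$ or equal to it, the *segment* $t[u,v]$ is the context obtained from $t|_u$ by replacing $t|_v$ with $\Box$.

**Definition 1.** *A skeleton is an equivalence relation with finitely many classes on trees and contexts, which relates no tree to a context and is preserved by the operations $C\cdot t$, $C\cdot C'$, $a(\Box,t)$, and $a(t,\Box)$. It counts modulo $\ell$ if equivalent contexts have the same number of nodes before the hole, modulo $\ell$.*

We write $[p]$ for the class of $p$. Skeletons are the usual finite algebras for trees [18,4]. To make a skeleton count, we refine it by the total number of nodes and the number of nodes before the hole, both modulo $\ell$. This multiplies the number of classes by at most $\ell^2$.

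A *marked tree* is a tree in which every variable of some finite set is placed on one node. A tuple $\bar x$ marks $t$ by placing variable $i$ on $x_i$. This gives a tree over $\Sigma\times\mathrm{Bool}^n$, called a *tuple tree*. An $n$-NSTT is a tree automaton that accepts only tuple trees, and it selects the corresponding tuples [14].

**Definition 2.** *The type of a marked tree $t$ is $[t]$ if no node is marked. Otherwise, let $v$ be the least common ancestor of the marked nodes, $a$ its label, and $I$ the set of variables on $v$. The type is*
$$\langle [t[\varepsilon,v]],a,I\rangle\quad\text{or}\quad\langle [t[\varepsilon,v]],a,I,\tau_1,\tau_2\rangle,$$
*according to whether $v$ is a leaf or has two subtrees, of types $\tau_1$ and $\tau_2$.*

The segments and subtrees whose classes occur in this term are the *pieces* of the marked tree. They contain no marked node. With $k\ge1$ variables, there are fewer than $2k$ brackets and fewer than $4k$ pieces. The type of a tuple in $t$ is the type of the tree that it marks.

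**Lemma 1.**

1. *The type of a marked tree is determined by the label and variables of its root and the types of its immediate subtrees.*
2. *Replacing a segment or subtree without marked nodes by an equivalent one preserves the type.*
3. *The type of a tuple determines the types of its subtuples.*

*Proof.* (1) If the root is marked, or both subtrees contain marks, the type is a new bracket with first component $[\Box]$. If the root is unmarked and only the left subtree contains marks, we multiply the first component of its type by $[a(\Box,t_2)]$. The right case is symmetric. If there are no marks, we use $a(t_1,t_2)=a(\Box,t_2)\cdot t_1$.

(2) For a subtree this follows from (1). For a segment $t[u,v]$ without marks, the type at $u$ arises from the type at $v$ by multiplying its first class by $[t[u,v]]$. We then apply (1) above $u$.

(3) If two marked trees have the same type, one turns into the other by replacing pieces with equivalent ones. By (2), these replacements preserve the type of every subtuple. ∎

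**Definition 3.** *A table $S$ for a skeleton $K$ is a set of types of $n$-tuples. The query $q_{K,S}$ selects the tuples whose type is in $S$.*

For instance, let the class of a tree or context be given by its root symbol. The type of a pair then tells whether its nodes are the title child and the producer child of one film node. So the running example of [14] has a table over this skeleton.

**Proposition 1.** *The queries $q_{K,S}$ are exactly the MSO-definable $n$-ary queries. If $K$ has at most $N$ classes, then $q_{K,S}$ has a deterministic $n$-NSTT $A_{K,S}$ of size $N^{O(1)}$.*

*Proof.* The states of $A_{K,S}$ are the $O(N^{4n})$ types with variables among $1,\dots,n$. Its rules are given by Lemma 1(1), and its final states by $S$.

Automata on tuple trees capture MSO [16]. So for the converse, take a complete deterministic automaton for the query. Identify unmarked trees that reach the same state, and unmarked contexts that induce the same map on states. This is a skeleton, and acceptance depends only on the type. ∎

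Answers can therefore be enumerated with polynomial delay, by [14, Theorem 1].

**Definition 4.** *Let $0<\rho\le 1/2$. A $\rho$-perturbation of a table flips the membership of every type independently with probability $\rho$.*

For $\rho=1/2$, the result is a uniformly random table. Our positive results use randomness only through the next lemma.

**Lemma 2.** *Let $S$ be a $\rho$-perturbation of any table. Let $\sigma_1,\dots,\sigma_k$ and $\tau_1,\dots,\tau_k$ be types of $n$-tuples such that $\sigma_i\neq\tau_i$ for all $i$ and the $\sigma_i$ take at least $d$ values. The probability that $\sigma_i\in S\Leftrightarrow\tau_i\in S$ for all $i$ is at most $e^{-\rho d/2}$.*

*Proof.* The graph with edges $\{\sigma_i,\tau_i\}$ has at least $d$ vertices, and every component has at least two. Fix the membership of one vertex in each component. At least $d/2$ vertices remain. Each must take a prescribed value, which it does independently with probability at most $1-\rho$. ∎

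## 3 Learning Model and Algorithm

We use Angluin's model with equivalence queries only [1], where counterexamples are completely annotated.

**Definition 5.** *In every round, a learner proposes an $n$-NSTT. Unless it represents the target $q$, the learner receives an example $(t,q(t))$ on which the proposal is wrong. The learner identifies $q$ in $R$ rounds if it receives at most $R$ counterexamples, however they are chosen. It is polynomial if its time per round is polynomial in $N$ and in the total size of the counterexamples received.*

**Theorem 1.** *Let $n\ge6$ and $m=\lceil\log N/\log\log N\rceil$. There are a constant $c$ and a deterministic polynomial learner, with input $N$, such that the following holds. Let $K$ be any skeleton with at most $N$ classes, and $S$ a $\rho$-perturbation of any table. With probability at least $1-N^ce^{-\rho m^2/2}$ over $S$, the learner identifies $q_{K,S}$ in $N^c$ rounds.*

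The failure probability is $N^{-\omega(1)}$ for constant $\rho$. It is at most $1/N$ as soon as $\rho\ge2(c+1)(\log\log N)^2/\log N$.

**Theorem 2.** *Let $n\ge3$. There are a constant $c$ and a deterministic polynomial learner, with inputs $N$ and $\ell\le\log N$, such that the following holds. Let $K$ be any skeleton with at most $N$ classes that counts modulo $\ell$, and $S$ a $\rho$-perturbation of any table. With probability at least $1-N^ce^{-\rho\ell^2/2}$ over $S$, the learner identifies $q_{K,S}$ in $N^c$ rounds. All its proposals are deterministic $n$-NSTTs.*

Both learners read names for the classes of $K$ off the annotation. A class may have many names. The reading may also rest on a guess, which we call a mode.

**Definition 6.** *A naming scheme has a set of modes that can be listed in time $N^{O(1)}$. A mode applies to certain trees $t$, and then gives a name to every occurrence of a segment in $t$. Applicability is decided from $t$. A name is computed from $t$ by looking up $O(\log^2N)$ tuples in $q(t)$. Both take time polynomial in $N$ and the size of $t$.*

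*A mode is sound for $q=q_{K,S}$ if, over all trees to which it applies, it uses at most $N^{c_0}$ names, and segments with equal names are equivalent. Here $c_0$ is a constant of the scheme. The scheme is adequate for $q$ if some sound mode applies to each tree.*

We name a subtree $t|_u$ by the name of $t[u,v]$ together with the label of $v$, where $v$ is its leftmost leaf. In a sound mode, subtrees with equal names are equivalent.

Fix a tuple $\bar x$ in $t$ and a mode that applies to $t$. The *named type* at a node $u$ is the type of the marked subtree $t|_u$, with the class of every piece replaced by the name of that piece. The *named run* assigns to every node its named type. At each node it exhibits an automaton rule over $\Sigma\times\mathrm{Bool}^n$, leading from the named types of the children to that of the node.

The learner in Fig. 1 collects these rules. To *fold* an automaton is to merge the targets of rules with equal left-hand sides until it is deterministic, as in the det-merge operation of [14]. A merged state is final if one of its members is.

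```
For every mode d, let A_d be the empty automaton. All modes are alive.
Repeat
   propose the disjoint union of the folded A_d, for d alive
   receive (t, q(t)) and find a misclassified tuple x
   If x is not in q(t) then
      kill an alive mode whose folded automaton selects x
   Else, for every alive mode d that applies to t do
      add to A_d the rules of the named run for x
      make the named type at the root final
```

**Fig. 1.** The learner for a naming scheme.

**Proposition 2.** *The learner is polynomial. If the scheme is adequate for $q_{K,S}$, it identifies $q_{K,S}$ in $N^{O(1)}$ rounds.*

*Proof.* A round inspects polynomially many tuples and adds at most one rule per node and mode. This gives the time bound.

Every named type contains a set of variables. In every rule, the set of the target is the disjoint union of those of the node and its children. Final states contain all variables, and folding merges only states with equal sets. Hence all proposals are $n$-NSTTs.

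Let $d$ be sound. Replacing names by the classes they denote maps the rules and final states of $A_d$ to those of $A_{K,S}$. Since $A_{K,S}$ is deterministic, induction shows that folding merges only states with the same image. The folded $A_d$ thus selects only correct tuples, and $d$ is never killed.

A wrongly selected tuple kills a mode, which happens $N^{O(1)}$ times. Now consider a missed tuple, and a sound mode $d$ that applies to its tree. The named run was not a successful run of $A_d$, so $A_d$ gains a rule or a final state. A sound mode has $O(N^{4nc_0})$ named types, and hence $N^{O(1)}$ possible rules. So this case too occurs $N^{O(1)}$ times. ∎

The next corollary gives the PAC form of the result. It also removes the need for complete annotation, which [14] leaves to future work. The *error* of a hypothesis under a distribution on trees is the probability that its answer set is not exactly right.

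**Corollary 1.** *Let the scheme be adequate for $q$.*

1. *Under every distribution, $N^{O(1)}\eta^{-1}\log(2/\delta)$ completely annotated examples suffice to find, in polynomial time and with probability $1-\delta$, an $n$-NSTT of error at most $\eta$.*
2. *Suppose that a counterexample is only a tree with one misclassified tuple, and that the learner may ask for the labels of other tuples of that tree. Then $N^{O(1)}\log(2M)$ labels suffice to identify $q$, where $M$ is the size of the largest counterexample.*

*Proof.* (1) As in [1], test each of the at most $R+1$ proposals on $\lceil\eta^{-1}\ln((R+1)/\delta)\rceil$ fresh examples, and stop when one passes.

(2) Consider a missed tuple and an applicable mode $d$. Call a node *good* if the unfolded $A_d$ can reach its named type there. Testing a node costs $O(\log^2N)$ labels. Make the named type at the root final. If the root is good, this final state is new.

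Otherwise, maintain a connected set of nodes whose top is bad and whose children outside the set are good. Start with the whole tree. Cut the set at an edge that splits it in a balanced way. Keep the lower part if its top is bad, and the upper part otherwise. After $O(\log(2M))$ tests a single bad node remains, all of whose children are good. Its rule is new, and we add it. The count in Proposition 2 is unchanged. ∎

It remains to construct schemes that are adequate with high probability.

## 4 Names for Counting Skeletons

We prove Theorem 2 with a single mode, which applies to all trees. Let $K$ count modulo $\ell$. For later use, we define the names for all $n\ge2$ and all $\ell$.

Consider a segment $t[u,v]$ with path $u=w_0,\dots,w_k=v$. Let $j$ be largest such that $t[u,w_j]$ has fewer than $2\ell$ nodes. If $j<k$, let $s$ be the child of $w_j$ off the path. We define a *frame* and a set $Y$ of *probes*.

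- **Short case:** $j=k$. The frame is the segment itself, and $Y=\emptyset$.
- **Thin case:** $j<k$ and $t|_s$ has fewer than $\ell$ nodes. The frame is $t[u,w_{j+1}]$, and $Y$ is its set of nodes. It has between $2\ell$ and $3\ell$ elements.
- **Thick case:** $j<k$ and $t|_s$ has at least $\ell$ nodes. Let $t|_r$ be the first minimal subtree of $t|_s$ with at least $\ell$ nodes. It has fewer than $2\ell$ nodes, which form $Y$. The frame consists of $t[u,w_j]$, the label of $w_j$, the side of $s$, and $t|_r$.

The frame also records its case. There are $2^{O(\ell)}$ frames, and probes can be addressed by their position in the frame.

The *test tuples* are $(v,y,z,\dots,z)$ for $y,z\in Y$ if $n\geq 3$, and $(v,y)$ for $y\in Y$ if $n=2$. The *signature* lists which test tuples belong to $q(t)$. The *name* is the frame together with the signature. A frame is *misleading* if two inequivalent segments with this frame have the same signature.

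**Lemma 3.** *Every frame occurs in $O(N^5)$ names. It is misleading with probability $O(N^{10})\,e^{-\rho\ell^2/2}$ if $n\ge3$, and $O(N^{10})\,e^{-\rho\ell/2}$ if $n=2$.*

*Proof.* The short case is trivial. In the other cases, define the *surroundings* of an occurrence as the following data:

- the classes of $t[\varepsilon,u]$ and $t[w_{j+1},v]$;
- the label of $v$ and the classes of its subtrees, if any;
- in the thick case, the class of $t[s,r]$.

There are $O(N^5)$ surroundings. Frame and surroundings determine $[t[u,v]]$. By Lemma 1(2), they also determine the types of all test tuples. This gives the first claim.

The probes form at most two intervals in document order, one of which has length at least $\ell$. The type of a single node $y$ contains $[t[\varepsilon,y]]$, and so determines the position of $y$ modulo $\ell$. By Lemma 1(3), the test tuples have at least $\ell^2$ distinct types if $n\ge3$, and at least $\ell$ if $n=2$.

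Next, given the frame and the position of a probe $y$, the type of $(v,y)$ determines $[t[u,v]]$. In the thin case, the least common ancestor of $v$ and $y$ is a known $w_i$ with $i\le j$. The type contains $[t[w_{i+1},v]]$, and the frame contains $t[u,w_{i+1}]$. In the thick case, the common ancestor is $w_j$. The type contains $[t[w_{j+1},v]]$ and determines $[t|_s]$, while the frame supplies the rest.

Hence, if two surroundings yield inequivalent segments, their sequences of test types differ at every position. We apply Lemma 2 and sum over all pairs of surroundings. ∎

*Proof of Theorem 2.* Since $\ell\le\log N$, there are $N^{O(1)}$ frames and names. By Lemma 3, no frame is misleading, except with probability $N^{O(1)}e^{-\rho\ell^2/2}$. The mode is then sound, and Proposition 2 applies. With a single mode, all proposals are deterministic. ∎

## 5 Names for Arbitrary Skeletons

Without a counter, a large region may contain very few distinct types. We therefore measure a region by the part of the skeleton that it uses, and let the mode guess this part.

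Regard $\Box$ as a leaf label. The skeleton defines a deterministic automaton $\mathcal K$ on trees and contexts, with rules
$$a\to[a],\qquad \Box\to[\Box],\qquad a([p_1],[p_2])\to[a(p_1,p_2)],$$
where at most one of $p_1,p_2$ is a context. A deterministic, possibly partial automaton $A$ *covers* a tree $s$ if it has runs on all subtrees and segments of $s$. We then write $\mathrm{use}_A(s)$ for the set of rules used in these runs. Let $m$ be as in Theorem 1, so that $m\ge2$ and $m\log m=O(\log N)$.

**Lemma 4.** *Every tree $t$ satisfies $|\mathrm{use}_{\mathcal K}(t)|\le m$ or has a subtree $s$ with $m<|\mathrm{use}_{\mathcal K}(s)|\le4m+1$.*

*Proof.* Let $s$ be a minimal subtree that uses more than $m$ rules. A leaf uses two, so $s=a(s_1,s_2)$. The trees $s_1$ and $s_2$ use at most $2m$ rules together. At the root of $s$ we need one rule for $s$ itself, and one for each $i$ and each class of a segment $s_i[\varepsilon,z]$. Each such class is the target of a rule in $\mathrm{use}_{\mathcal K}(s_i)$. This adds at most $2m+1$ rules. ∎

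Every rule of $\mathrm{use}_A(s)$, except the one for $\Box$, is used at the root of a subtree $s|_y$ or of a nonempty segment $s[y,z]$. We call $(y,y)$, respectively $(y,z)$, a *witness* of the rule. By Definition 2, the type of a witness in any tree containing $s$ determines the rule of $\mathcal K$ that it witnesses. Similarly, if $u$ is an ancestor of $v$ or equal to it, the type of $(u,v)$ determines $[t[u,v]]$.

The *modes* are the deterministic automata $A$ with at most $4m+1$ rules and states among $1,\dots,4m+1$. There are $2^{O(m\log m)}=N^{O(1)}$ of them. A mode applies to $t$ in two cases.

1. $A$ covers $t$. The name of a segment is the state that $A$ reaches on it.
2. $A$ does not cover $t$, but covers a subtree $t|_r$ with $|\mathrm{use}_A(t|_r)|>m$. Take the first such $r$. Choose, in a fixed way, witnesses $(y_1,z_1),\dots,(y_m,z_m)$ in $t|_r$ of $m$ distinct rules.

In the second case, we name a segment $t[u,v]$ as follows. Mark $t|_r$ with one variable for each $y_i$ and each $z_i$, and with a variable for each of $u,v$ that lies in $t|_r$. Let $\theta$ be the type of this marked tree, with the class of every piece replaced by the state that $A$ reaches on it. The term $\theta$ has $O(m)$ symbols, so there are $2^{O(m\log m)}$ possibilities for it. The *test tuples* are
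$$(u,v,y_i,z_i,y_j,z_j,\dots,z_j)\qquad(1\le i,j\le m).$$
The name consists of $\theta$ and the signature that lists which test tuples are in $q(t)$.

A mode is *faithful* if an injective map from its states to classes sends its rules to rules of $\mathcal K$. The learner does not know which modes are faithful.

**Lemma 5.** *Some faithful mode applies to each tree. All faithful modes are sound, except with probability $N^{O(1)}e^{-\rho m^2/2}$.*

*Proof.* For the first claim, take the set of rules given by Lemma 4 and rename its states. There are at most $4m+1$ states, since each is the target of a rule.

Let $A$ be faithful. Trees or contexts that reach the same state of $A$ are equivalent. This settles the names of the first case.

In the second case, let $\kappa$ be the type of $(u,v,r)$ in $t$. We claim that $\theta$ and $\kappa$ determine the types of all test tuples. Take two occurrences that agree on both. By equality of $\kappa$, their contexts $t[\varepsilon,r]$ differ only by replacing pieces with equivalent ones. By equality of $\theta$ and faithfulness, the same holds for their subtrees $t|_r$. None of these pieces contains $u$, $v$, or a node of a witness. The claim follows from Lemma 1(2). In particular, $A$ uses $N^{O(1)}$ names.

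As $A$ is faithful, the $m$ chosen pairs witness distinct rules of $\mathcal K$, and so have distinct types. By Lemma 1(3), the $m^2$ test tuples have distinct types. Each of these types determines $[t[u,v]]$.

So let $\kappa$ and $\kappa'$ occur with the same $\theta$ and belong to inequivalent segments. Their sequences of test types differ at every position. By Lemma 2, their signatures agree with probability at most $e^{-\rho m^2/2}$. We sum over the $N^{O(1)}$ choices of $(A,\theta,\kappa,\kappa')$. ∎

Theorem 1 follows from Lemma 5 and Proposition 2.

## 6 Monadic and Binary Queries

We show that an adversary can hide the skeleton when $n\le2$. We use the assumption of Daniely and Vardi [7] on Goldreich's generator [10]. As in their reductions, examples encode hyperedges. The additional difficulty is to keep a complete annotation from revealing the seed.

**Assumption.** *For every $\alpha>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $\xi\in\{0,1\}^\lambda$ and $\lambda^\alpha$ independent uniform edges, an edge being a $k$-tuple of distinct indices. For large $\lambda$, no probabilistic polynomial-time algorithm that sees the edges $e$ distinguishes the bits $P(\xi_e)$ from independent uniform bits with advantage above $1/3$.*

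**Theorem 3.** *Let $n\in\{1,2\}$ and $|\Sigma|=7$. Let $\ell=\ell(N)\geq1$ be computable in time polynomial in $N$, with $\ell=o(\log N)$. Under the assumption, no algorithm running in time polynomial in $N$ and the size of the largest example has the following property.*

*For every skeleton with at most $N$ classes that counts modulo $\ell$, for at least $3/4$ of all tables, and for every distribution on trees, it finds from completely annotated examples, with probability at least $3/4$, a polynomial-time evaluable hypothesis of error at most $1/10$.*

By the sampling argument of Corollary 1(1), this also excludes learners as in Theorems 1 and 2.

*Proof.* Suppose that such an algorithm takes time at most $N^c$ on trees of size at most $N$, for an integer $c\ge1$. Take $k$ and $P$ for $\alpha=8c+2$. Write indices as words of $b=\lceil\log\lambda\rceil$ bits, and put $\xi_i=0$ for unused words $i$. A constant $w$ will be chosen below. In this proof, constants in $O(\cdot)$ may depend on $k$ and $w$.

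*The skeleton.* Let $\Sigma=\{0,1,\mathsf c,\mathsf g,\mathsf f,\mathsf h,\mathsf r\}$. We define a deterministic automaton with a state $\bot$ and five sorts of other states:

- options $\mathrm{opt}(o)$, for bit words with $|o|\le w$;
- prefixes $\mathrm{pre}(p)$, for bit words with $|p|\le b$;
- pairs over $\{0,1\}^b\cup\{*\}$;
- values $\mathrm{val}(i)$, for $i\in\{0,1\}^b$;
- memories $\mathrm{mem}(\zeta)$, for bit words with $|\zeta|<k$, together with $\mathrm{out}(0)$ and $\mathrm{out}(1)$.

For a state $\pi$, let $\bar\pi=i$ if $\pi=\mathrm{pre}(i)$ with $|i|=b$, and $\bar\pi=*$ otherwise. Below, $\beta$ is a bit and $o_1$ is the first bit of $o$. All cases not listed lead to $\bot$.

$$\begin{array}{ll}
0\to\mathrm{opt}(\varepsilon),\qquad \mathsf c\to\mathrm{pre}(\varepsilon)\\
\beta(\mathrm{opt}(o),\mathrm{opt}(\varepsilon))\to\mathrm{opt}(o\beta)&\text{if }|o|<w\\
\mathsf c(\mathrm{pre}(p),\mathrm{opt}(o))\to\mathrm{pre}(po_1)&\text{if }|p|<b,\ |o|=w\\
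\mathsf g(\pi,\pi')\to(\bar\pi,\bar\pi')\\
\mathsf f((p,p'),\pi)\to\mathrm{val}(i)&\text{if at least two of }p,p',\bar\pi\text{ equal }i\\
\mathsf h(\mathrm{mem}(\zeta),\mathrm{val}(i))\to\mathrm{mem}(\zeta\xi_i)&\text{if }|\zeta|<k-1\\
\mathsf h(\mathrm{mem}(\zeta),\mathrm{val}(i))\to\mathrm{out}(P(\zeta\xi_i))&\text{if }|\zeta|=k-1
\end{array}$$

No tree reaches a memory. Let $K_\xi$ classify trees by their state and contexts by their map on all states, refined to count modulo $\ell$ as in Section 2.

We bound the number of maps. Contexts with the hole at depth one induce $O(\lambda^2)$ maps. Each nonconstant one sends all states outside one input sort to a single state, and takes its values in one output sort or $\bot$. A composition is therefore constant unless consecutive sorts match.

The sort can only advance in the order option, prefix, pair, value, so it changes at most three times. Steps that keep the sort exist only for options, memories, and prefixes. They generate $O(1)$, $O(1)$, and $O(\lambda)$ maps respectively, since prefix steps append a word. Altogether there are $O(\lambda^7)$ maps. For large $\lambda$, the skeleton $K_\xi$ thus has at most $N=\lambda^8$ classes.

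We write classes as states or maps, with their residues. Types then belong to a finite universe that does not depend on $\xi$. Let $S$ be a uniform subset of this universe, whose bits we sample on demand. It induces a uniform table for every $K_\xi$.

*The documents.* A *code* of an index $i$ is a tree
$$E=\mathsf c(\cdots\mathsf c(\mathsf c(\mathsf c,O_1),O_2)\cdots,O_b),$$
where $O_l$ is the comb that reaches $\mathrm{opt}(o)$, for some $o$ of length $w$ whose first bit is the $l$-th bit of $i$. There are $2^{w-1}$ such *admissible* options for each $l$. Let $T=\mathsf f(\mathsf g(E,E),E)$. By the majority rule, every segment from the root of $T$ to a node in one of its three codes induces the constant map $\mathrm{val}(i)$.

For an edge $e=(i_1,\dots,i_k)$, put $i_0=i_1$ and choose such trees $T_0,\dots,T_k$ for $i_0,\dots,i_k$. Let
$$t_0=\mathsf r(0,T_0),\qquad t_j=\mathsf h(t_{j-1},T_j).$$
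The document $t$ is $t_k$ if $n=1$, and $\mathsf r(t_k,0)$ if $n=2$. All documents have the same shape and $O(\log\lambda)$ nodes. Let $v_j$ be the root of $t_j$ in $t$.

The states of subtrees do not depend on $\xi$, nor do the maps of segments inside some $T_j$. A segment induces the constant map $\bot$ if its path passes through an $\mathsf r$-node, or from an $\mathsf h$-node to its right child. So only the *secret* segments $t[v_{j'},v_j]$ with $j<j'$ depend on $\xi$. They depend only on $\xi_e$, and $t[v_k,v_0]$ depends only on $P(\xi_e)$.

A tuple has at most one secret piece. If this piece is $t[v_{j'},v_j]$, the tuple contains $v_j$. For $n=2$, its other node $y$ is the parent of $v_{j'}$ or lies in the right subtree of that parent. Call a tuple *open* if it has the piece $t[v_k,v_0]$, and *critical* if it has another secret piece. Fix one open tuple, and let $\tau_0,\tau_1$ be its types for $P(\xi_e)=0$ and $1$. They do not depend on the options, and they are not types of critical tuples.

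*Hiding the critical tuples.* We collect the types of critical tuples over all seeds and all documents for $e$.

Let $G(j,l,o)$ contain those where $y$ is the parent of $O_l$ in one of the codes in $T_j$, and the option there is $o$. Such a type does not depend on the other options. It is determined by the two nodes, their order, and $\xi_e$. So $|G(j,l,o)|\le\gamma:=6k2^k$. For fixed $j$ and $l$ these sets are disjoint, since the type displays $\mathrm{opt}(o)$.

Let $F$ contain the types of all other critical tuples. If $y$ lies in a comb, the piece leading to $y$ induces a constant map given by the index. Apart from the position of $y$ modulo $\ell$, this leaves $O(1)$ possibilities for the type. The remaining critical tuples contribute $O(1)$ types. Hence $|F|=O(\ell)$. For $n=1$, the sets $G$ are empty.

Call $e$ *usable* if

- $\tau_1\in S$ and $\tau_0\notin S$,
- $F\cap S=\emptyset$, and
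- for all $1\le j\le k$ and $1\le l\le b$, some admissible $o$ satisfies $G(j,l,o)\cap S=\emptyset$.

For a usable edge, let $t_e$ be the document with the first such options, and with the first admissible options in $T_0$. No critical tuple of $t_e$ is selected, whatever the seed. Its answer set is therefore one of two distinct sets $Q_0(e)$ and $Q_1(e)$, according to $P(\xi_e)$. Usability, $t_e$, and both sets can be computed in polynomial time without the seed, by trying all values of $\xi_e$.

*Many edges are usable.* Choose $w$ such that $1-(1-2^{-\gamma})^{2^{w-1}}\ge2^{-1/(4k)}$. The first condition is independent of the others. These are decreasing events, and by Harris's inequality [12] the probability of their intersection is at least the product of their probabilities. For large $\lambda$, every edge is thus usable with probability at least
$$\tfrac14\cdot2^{-O(\ell)}\cdot2^{-b/4}\ \ge\ \lambda^{-1/3}.$$

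Every type in these conditions has exactly one bracket whose map sends $\mathrm{mem}(\varepsilon)$ to another memory. The last component of that bracket displays $\mathrm{val}(i)$ for an index $i$ of $e$. So edges without a common index are usable independently. The fraction of usable edges therefore has variance at most $k^2/\lambda$. By Chebyshev's inequality, it is at least $\lambda^{-1/3}/2$ with probability $1-o(1)$.

*The distinguisher.* We are given $\lambda^\alpha$ edges, each with a bit $\beta$. We sample $S$ and turn every usable edge into the example $(t_e,Q_\beta(e))$. With probability $1-o(1)$ this yields at least $N^c+\lambda$ examples. We run the learner on the first $N^c$ of them. We accept if its hypothesis is right on at least $3/4$ of the next $\lambda$. We reject if examples are lacking or a time bound is exceeded.

If the bits are $P(\xi_e)$, these are independent correct examples for $q_{K_\xi,S}$, from a distribution determined by $S$. We then accept with probability at least $9/16-o(1)$. If the bits are uniform, each test succeeds with probability at most $1/2$, independently given the hypothesis and the edges. We then accept with probability $o(1)$. This contradicts the assumption. ∎

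The hard distribution depends on the table. If the documents are independent of the perturbation and the modulus is logarithmic, binary queries become learnable too.

**Proposition 3.** *Let $n=2$, let $K$ have at most $N$ classes and count modulo $\ell$, and let $S$ be a $\rho$-perturbation of any table. Fix a distribution on trees of size at most $M$, independently of the perturbation. From $(2^\ell N)^{O(1)}/\eta$ completely annotated examples, one can compute a hypothesis of expected error at most*
$$\eta+O(M^2N^{10})\,e^{-\rho\ell/2}.$$
*It is computed and evaluated in time polynomial in $M$ and the number of examples.*

For constant $\rho$ and $\ell$ a large enough multiple of $\log(NM/\eta)$, this gives expected error $2\eta$ in polynomial time.

*Proof.* Use the names of Section 4. Collect the rules and final states of the named runs of all selected tuples in the sample, without folding. A named type with its signatures erased can be computed from the tree and the tuple alone. The hypothesis selects a tuple if some successful run has, at every node, a state that agrees with this erased type. This is checked bottom-up.

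Suppose that no frame of the test tree is misleading. Then the states of such a run denote types, and the run maps to a successful run of $A_{K,S}$. So no wrong tuple is selected. A tree has at most $M^2$ segments, and Lemma 3 bounds the probability that one of their frames is misleading.

A tuple is missed only if the test tree needs a rule or final state that the sample lacks. There are $R=(2^\ell N)^{O(1)}$ such items. Among $k+1$ independent trees, at most $R$ need an item that no other needs. By symmetry, with $k$ examples a tuple is missed with probability at most $R/(k+1)$. ∎

## Future Work

For skeletons that do not count, the arities three, four, and five remain open. It is also open whether the number of classes can be replaced by the size of a deterministic $n$-NSTT, for a suitable notion of perturbation. Finally, our perturbations add many tuples, whereas extraction queries usually select few. A perturbation that preserves sparse answer sets and still allows learning would bring these results closer to wrapper induction.
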